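# Sharp Thresholds for Coverage Improvement from Small Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy direct preference optimization (DPO) is known to converge quickly when every batch is larger than a coverage coefficient of the policy class. For responses of $H$ tokens, that coefficient can be exponential in $H$. We ask whether coverage can improve from batches of polynomial size, and answer in terms of a Dobrushin-type coefficient $\alpha$ that bounds the interaction between tokens. For $\alpha<1/3$, unmodified on-policy DPO converges over general function classes with polynomial batches and $O(\ln H)$ rounds. For every $\alpha>1/3$, there is a realizable class of six policies on which it misses the target for exponentially many rounds, even with exponentially large batches. Reward calibration, or averaging successive models, moves the threshold from $1/3$ to $1$. Above $1$, every learner needs exponentially many samples. Finally, for every $\alpha>0$, a learner with polynomially many samples needs $\Omega(\ln H)$ rounds, even if it chooses its queries freely and sees exact rewards.

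## 1 Introduction

DPO (Rafailov et al., 2023) fits a language model to pairwise preferences. Its on-policy version (Guo et al., 2024) repeats the fit, each time on a fresh batch generated by the latest model. Kim, Yun, Lee and Jun (2026) explain the benefit through their *coverage improvement principle*: a better model covers the target better, so its data produce a still better model. They prove geometric convergence for DPO and for reward distillation.

Their theorems require each batch to exceed a worst-case coverage coefficient. The first batch must therefore already be informative about the responses that the target produces. This is a severe requirement for long responses. A constant change in each of $H$ token distributions can make the target's typical responses exponentially rare under the base policy. We ask:

> *When can the same iteration reach the target from batches that are exponentially smaller than the coverage coefficient?*

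There is a reason to expect progress. A small batch reveals the effect of editing one token of a currently typical response, and the fitted model moves in the indicated direction. There is also a danger. The fit is unconstrained away from the data, so the model may overshoot, and the next fit forgets where it came from. We determine where the second effect overtakes the first.

**Our contributions.** We measure a policy class by the total interaction $\alpha$ that one token can have with all the others. The only coverage we assume is for single tokens. The worst-case picture is as follows, where "converges" means with polynomial batches and $O(\ln H)$ rounds.

| Interaction | On-policy DPO | Calibrated or averaged update | Any learner |
|---|---|---|---|
| $0<\alpha<1/3$ | converges | converges | needs $\Omega(\ln H)$ rounds of polynomial size |
| $1/3<\alpha<1$ | can fail | converges | needs $\Omega(\ln H)$ rounds of polynomial size |
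| $\alpha>1$ | can fail | can fail | needs $e^{\Omega(H)}$ samples |

- In Section 2.2, we prove the lower bound on rounds. In particular, no offline design and no two-round method is efficient over these classes.
- In Section 3, we show that each round of on-policy DPO contracts the error by $2\alpha/(1-\alpha)$, and that both this factor and the threshold $1/3$ are exact. This separates on-policy from offline learning exponentially in the *total* number of samples. The separation of Kim et al. concerns the factor multiplying a coverage cost that both methods pay.
- In Section 4, we study the reward-calibration update of Kim et al. Their theory covers the calibration level at which it coincides with the plain update. We show that a smaller level gives convergence up to $\alpha=1$, the limit for all learners.

Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Alignment with Interacting Tokens

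### 2.1 Problem Setup

**Notation.** Prompts $x$ are drawn from a distribution $\mathcal D$ on a finite set. Responses lie in $\mathcal A=\mathcal V^H$, where $|\mathcal V|=q\ge2$. We write $a^{i\to u}$ for $a$ with its $i$th token replaced by $u$. The Wasserstein distance for the Hamming metric is $W$, so $\mathrm{TV}\le W$. Distances and divergences between policies are averaged over $x\sim\mathcal D$. We put
$$\Delta f(x,a^1,a^2)=f(x,a^1)-f(x,a^2),\qquad \mathrm{MAD}_\pi(f)=\mathbb E_{x}\,\mathbb E_{a\sim\pi(x)}\big|f(x,a)-\mathbb E_{\pi(x)}f(x,\cdot)\big|.$$

**Policy class.** Given a base policy $\pi_0$ and a compact class $\mathcal F$ containing $0$, we consider the policies $\pi_f\propto\pi_0e^f$ for $f\in\mathcal F$.

**Assumption 1 (Realizability).** The target is $\pi^*=\pi_{f^*}$ with $f^*\in\mathcal F$. The reward is $r^*=\gamma f^*$, and $a^1$ is preferred to $a^2$ with probability $\sigma(\Delta r^*(x,a^1,a^2))$, where $\sigma$ is the sigmoid.

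**Interaction.** For $h:\mathcal A\to\mathbb R$ and $i\ne j$, define
$$\nabla_ih(a)=\max_{u,v}\big[h(a^{i\to u})-h(a^{i\to v})\big],$$
$$J_{ij}(h)=\tfrac14\max_{a,u,v}\big|h(a)-h(a^{i\to u})-h(a^{j\to v})+h(a^{i\to u,\,j\to v})\big|.$$
Set $J_{ii}=0$ and $\|h\|_{\rm int}=\max_i\sum_jJ_{ij}(h)$. This is a seminorm. Since $J(h)$ is symmetric, $\|h\|_{\rm int}$ bounds its operator norm on both $\ell_1$ and $\ell_2$.

Let $\mathcal P(\alpha,L)$ be the set of positive policies such that $\|\ln\pi(\cdot\mid x)\|_{\rm int}\le\alpha$ and $\nabla_i\ln\pi(\cdot\mid x)\le L$ for all $x$ and $i$. This set is closed under normalized geometric averages.

**Assumption 2 (Bounded interaction).** For some $\alpha\ge0$ and $L\ge1$, every $\pi_f$ with $f\in\mathcal F$ lies in $\mathcal P(\alpha,L)$.

Independent tokens have $\alpha=0$. For an Ising model, $\alpha$ is the largest absolute row sum of the couplings, and $\alpha<1$ is the usual form of Dobrushin's condition. On binary tokens, $\pi(a)\propto\exp(HG(\frac1H\sum_ia_i))$ has interaction at most $\alpha$ whenever $G'$ is $\alpha$-Lipschitz.

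Under Assumption 2, every token has conditional probability at least
$$b:=e^{-L}/q$$
given the other tokens. Density ratios of whole responses can still be exponential in $H$. For $f,f'\in\mathcal F$ we have $|\Delta(f-f')|\le R:=2HL$. We take $\gamma=1/R$, which is the bounded-reward regime of Kim et al.

### 2.2 Lower Bound on the Number of Rounds

A *query learner* knows $\pi_0$ and $\mathcal F$, observes $f^*$ exactly at responses of its choice, and may output any policy. It uses $K$ rounds if it submits its queries in $K$ successive batches. Two queries simulate a preference label, so this model includes on-policy sampling, exploration and experimental design. All our lower bounds use one prompt, $q=2$ and $L=4$.

**Theorem 2.1 (Logarithmically many rounds are necessary).** *For every $\alpha\in(0,1]$ and $H,K\ge1$, there is a class satisfying Assumption 2 with $|\mathcal F|\le2^H+1$ on which every $K$-round learner with $n\ge1$ queries in total has*
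$$\max_{f^*\in\mathcal F}\mathbb E\,\mathrm{TV}(\hat\pi,\pi^*)\ \ge\ 1-4nH\exp\!\big(-H(\alpha/160)^{2K+2}\big).$$

For fixed $\alpha$ and $K$, learning thus costs $e^{\Omega(H)}$ samples. Small interaction does not imply good coverage. In the class for $K=1$, both the deviation-based coverage of Kim et al. and the coverability coefficient are $e^{\Omega(H)}$ (Appendix D.1).

## 3 Fast Convergence of On-policy DPO from Small Batches

We state all the updates together, using a step size $\eta$.

> **Algorithm 1: On-policy learning with step size $\eta\in(0,1]$**
>
> Set $\hat f_0=0$ and write $\hat\pi_k=\pi_{\hat f_k}$. For $k=0,\dots,K-1$:
>
> 1. Draw a batch $D_k$ of $n$ independent triples $x\sim\mathcal D$, $a^1,a^2\sim\hat\pi_k(x)$.
> 2. With preference feedback, order each pair as $(a^+,a^-)$ and set
> $$\hat f_{k+1}=(1-\eta)\hat f_k+\eta\operatorname*{arg\,min}_{f\in\mathcal F}\mathcal L(f;D_k),\qquad \mathcal L(f;D_k)=-\sum_{D_k}\ln\sigma\big(\gamma\Delta f(x,a^+,a^-)\big).\tag{DPO}$$
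> With reward feedback, set instead
> $$\hat f_{k+1}=\operatorname*{arg\,min}_{f\in\mathcal F}\sum_{D_k}\Big(\tfrac\gamma\eta\,\Delta(f-\hat f_k)-\Delta(r^*-\gamma\hat f_k)\Big)^2.\tag{RC}$$

Ties are broken arbitrarily. At $\eta=1$ these are ordinary on-policy DPO and on-policy reward distillation. When (RC) is used with $\eta<1$, we assume that $\mathcal F$ is convex. In every case the iterates remain in $\mathcal P(\alpha,L)$.

### 3.1 Convergence Analysis

Let $\mathcal N$ be the size of a smallest $1/n$-net contained in $\mathcal F$, in the supremum norm. Thus $\mathcal N\le|\mathcal F|$ for a finite class. For a $d$-dimensional linear class of radius $R_0$ with features of norm at most one, $\ln\mathcal N\le d\ln(1+2R_0n)$. Put $\xi_n=\ln(e\mathcal NK/\delta)/n$.

The only statistical fact we use is that each fit is accurate on its own sampling distribution.

**Lemma 3.1.** *With probability at least $1-\delta$, for all $k<K$,*
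$$\mathrm{MAD}_{\hat\pi_k}\big(\hat f_{k+1}-(1-\eta)\hat f_k-\eta f^*\big)\le\zeta_n,\tag{1}$$
*where $\zeta_n=10R\sqrt{\xi_n}$ for (DPO) and $\zeta_n=2R\xi_n$ for (RC).*

A change of measure would transfer (1) to the target at the price of coverage. We instead transport one-token differences along a coupling. Define
$$\mathcal G_\pi(h)=\tfrac14\,\mathbb E_x\,\mathbb E_{a\sim\pi(x)}\sum_i\nabla_ih(x,a),\qquad e_k=\mathcal G_{\hat\pi_k}(\hat f_k-f^*).$$
The residual $e_k$ measures how badly the current model scores single-token edits of its own responses.

**Proposition 3.2 (One-step contraction).** *Let $\alpha<1$ and $\lambda=2\alpha/(1-\alpha)$. Then $W(\hat\pi_k,\pi^*)\le e_k/(1-\alpha)$. If (1) holds, then*
$$e_{k+1}\le(1-\eta+\eta\lambda)\,e_k+(1+\lambda)\frac{H\zeta_n}{4b}.$$

The factor is below one exactly when $\alpha<1/3$.

**Theorem 3.3 (Convergence below one third).** *Suppose Assumptions 1 and 2 hold with $\alpha<1/3$, and let $\eta=1$. With probability at least $1-\delta$, either update satisfies*
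$$W(\hat\pi_K,\pi^*)\le HL\Big(\frac{2\alpha}{1-\alpha}\Big)^K+\frac{H\zeta_n}{2b(1-3\alpha)}.$$
*Moreover, $\mathrm{KL}(\pi^*\Vert\hat\pi_K)+\mathrm{KL}(\hat\pi_K\Vert\pi^*)\le2L\,W(\hat\pi_K,\pi^*)$.*

The statistical term is $\widetilde O(n^{-1/2})$ for DPO and $\widetilde O(n^{-1})$ for distillation. These are the rates of Kim et al., now without their conditions on batch size, feature covariance or the growth of coverage.

The divergence $\mathrm{KL}(\pi^*\Vert\hat\pi_k)$ is the average of $\ln(\pi^*/\hat\pi_k)$ under the target. In this averaged sense, it is the *logarithm* of coverage that decays geometrically.

**Corollary 3.4.** *Fix $\alpha\in(0,1/3)$, $L$ and $q$. On any finite class satisfying Assumptions 1 and 2, on-policy DPO reaches $\mathrm{TV}\le\varepsilon$ with probability $1-\delta$ using*
$$K=O\big(\ln(H/\varepsilon)\big),\qquad n=O\big(H^4\varepsilon^{-2}\ln(e|\mathcal F|K/\delta)\big).$$
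*For $q=2$ and $L=4$, consider the worst case over such classes with $\ln|\mathcal F|\le H+1$. To reach expected error $1/2$, an offline learner needs $e^{\Omega(H)}$ queries, and a learner with at most $e^{\sqrt H}$ queries needs $\Omega(\ln H)$ rounds.*

This follows by substitution in Theorems 3.3 and 2.1. So, for constant accuracy, no exploration scheme of polynomial cost improves the worst-case number of rounds by more than a constant factor.

### 3.2 Sharpness of the Threshold

A one-dimensional heuristic explains the constant. Consider a binary policy whose log-likelihood is $HG(m)$, where $m$ is the average token. For small fields, it concentrates near the solution of $m=G'(m)$. Let the target have $G'(m)=-\alpha m$. A batch concentrated at $m_k$ determines $G'$ only near $m_k$. Elsewhere the fit may continue as $-\alpha m_k+\alpha(m-m_k)$, whose fixed point is $m_{k+1}=-\lambda m_k$.

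The next theorem makes this overshoot rigorous for DPO with sampled labels.

**Theorem 3.5 (Failure above one third).** *For every $\alpha>1/3$ there is $c>0$ such that the following holds for all large $H$. There is a class of six policies satisfying Assumptions 1 and 2 on which, for all $n$ and $K$ and every tie-breaking rule, on-policy DPO with $\eta=1$ satisfies*
$$\Pr\Big(\mathrm{TV}(\hat\pi_k,\pi^*)\ge1-e^{-cH}\text{ for all }k\le K\Big)\ge1-Kn^2e^{-cH}.$$

**Remark 3.6.** The construction also shows that, at $\eta=1$, the factor $\lambda$ in Proposition 3.2 cannot be decreased for any $\alpha\in(0,1)$. See Appendix D.2.

## 4 Convergence up to the Learnability Threshold with Reward Calibration

The reward-calibration update of Kim et al. regresses differences of $\gamma'\ln(\pi/\hat\pi_k)$ on differences of $r^*-\gamma_c\ln(\hat\pi_k/\pi_0)$. Taking $\gamma_c=\gamma$ and $\gamma'=\gamma/\eta$ gives (RC). Thus $\eta$ is the ratio of the calibration level to the temperature in the loss. Their theorem treats $\eta=1$, while their experiments tune the calibration level for stability. With preference feedback, the same step size is obtained by averaging logits, as in (DPO).

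Proposition 3.2 shows no benefit from a small step, since its threshold is $1/3$ for every $\eta$. A different argument does.

**Theorem 4.1 (Convergence below one).** *Suppose Assumptions 1 and 2 hold with $\alpha<1$, and let*
$$0<\eta<\frac{1-\alpha}{1+\alpha}.$$
*There are $c,C>0$, depending only on $\alpha,\eta,L,q$, such that with probability at least $1-\delta$ either update satisfies*
$$\mathrm{KL}(\hat\pi_K\Vert\pi^*)\le CH\big(e^{-cK}+\zeta_n\big).$$
*For $\eta=(1-\alpha)/4$, both $C$ and $1/c$ are polynomial in $1/b$ and $1/(1-\alpha)$.*

The difficulty is that $\hat\pi_{k+1}$ need not be close to the ideal update $\hat\pi_k^{1-\eta}(\pi^*)^\eta$. Their logits agree on the responses of $\hat\pi_k$, but both may put their mass elsewhere.

We therefore run the ideal update *backwards* from $\hat\pi_{k+1}$. The bound on $\eta$ ensures that the resulting policy has interaction below one. By (1), it has nearly the same one-token conditionals as $\hat\pi_k$, and so it is close to $\hat\pi_k$. Each actual step is then an exact step from a slightly perturbed starting point. We show that exact steps contract a combination of KL divergence and discrete Fisher information, at a rate independent of $H$.

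The admissible step size is correct within a factor of two, and the range of $\alpha$ is sharp.

**Proposition 4.2.** *Let $\alpha<1$ and $2\frac{1-\alpha}{1+\alpha}<\eta\le1$. There is $c>0$ such that, for all large $H$, some convex class satisfying Assumptions 1 and 2 and some tie-breaking rule have the following property. With probability at least $1-Kne^{-cH}$, the iterates $\hat\pi_1,\dots,\hat\pi_K$ of (RC) alternate between two policies at total variation distance at least $1-e^{-cH}$ from $\pi^*$.*

**Theorem 4.3 (No learner succeeds above one).** *For every $\alpha>1$ there is $c>0$ such that, for all large $H$, some class satisfying Assumption 2 with $|\mathcal F|\le2^H+1$ has the following property. Every learner making $n$ fully adaptive queries satisfies*
$$\max_{f^*\in\mathcal F}\mathbb E\,\mathrm{TV}(\hat\pi,\pi^*)\ge1-(n+2)e^{-cH}.$$

## 5 Conclusion

Coverage improvement can start from batches that contain none of the target's typical responses. In the worst case, the plain iteration does so up to interaction $1/3$. Reward calibration extends this to $1$, beyond which efficient learning is impossible. Both use the optimal order of rounds.

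We have not settled the boundary cases, namely $\alpha=1/3$ for the plain update and $\alpha=1$ in general. The factor of two between Theorem 4.1 and Proposition 4.2 also remains open. Our results are statistical and assume exact minimization and sampling. Assumption 2 is a model of weak dependence, and we do not claim that trained language models satisfy it token by token.

## Appendix A: Related Work

### A.1 Theory of on-policy alignment

The closest work is Kim et al. (2026), from which we take the algorithms, the deviation-based error and the goal of learning the target distribution.

Other guarantees without exploration also pay for coverage. Zhao et al. (2024) make that cost additive by sampling in two stages. Wu et al. (2025) analyze greedy sampling with a factor exponential in $1/\gamma$. Huang et al. (2026) show that reference resets keep the cost of reward maximization polynomial in the base model's coverage.

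With exploration, Xie et al. (2025) pay for coverability. Foster et al. (2025), like the design method of Kim et al., remove coverage from the number of labels for linear classes. In the classes of Theorem 2.1, coverage and coverability are both exponential, and no bounded number of rounds is efficient.

Chen et al. (2026) exhibit oscillations of iterative alignment caused by cyclic preferences. Our failures occur with realizable Bradley–Terry preferences and are caused by extrapolation. Model averaging is already used in practice (Ramé et al., 2024).

### A.2 Sources of the techniques

Lemma B.2 is the comparison theorem of Dobrushin (1970), in the averaged form of Föllmer (1982). Lemma C.1 and its proof are due to Marton (2019). We reprove both to fix constants. The exponential moment bound in Appendix C is the Herbst argument for self-bounding functions (Bobkov and Götze, 1999; Maurer, 2006). Koehler et al. (2023) use functional inequalities to turn local fit into global accuracy when the data come from the target itself.

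Proposition 3.2 resembles the contraction of repeated risk minimization in performative prediction (Perdomo et al., 2020). That argument uses strong convexity of the loss, whereas here the loss can be flat in the relevant directions. The view of geometric averaging as mirror descent appears in Chopin et al. (2024). Theorem 2.1 adapts the chains of hidden directions used in optimization lower bounds (Nemirovski, 1994; Carmon et al., 2020).

## Appendix B: Analysis of On-policy DPO

For a positive distribution $\mu$ on $\mathcal A$, let $\mu_i(a)$ be the conditional law of token $i$ given the other tokens of $a$.

### B.1 Proof of Lemma 3.1

Fix $k$ and condition on the past. We prove (1) with failure probability $\delta/K$. By Jensen's inequality, $\mathrm{MAD}_{\hat\pi_k}(g)\le\mathbb E|\Delta g|$, where the expectation is over one triple of the batch.

**The update (DPO).** This is the standard likelihood argument, also used by Kim et al. Let $d(f)$ be one minus the expected Bhattacharyya coefficient between the label distributions under $f$ and $f^*$. One minus this coefficient is at least $\mathrm{TV}^2/2$, and $\sigma'\ge1/6$ on $[-1,1]$. Hence
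$$d(f)\ge\frac{\mathbb E(\Delta f-\Delta f^*)^2}{72R^2}.$$
For fixed $f$,
$$\mathbb E\exp\big(\tfrac12[\mathcal L(f^*;D_k)-\mathcal L(f;D_k)]\big)=(1-d(f))^n\le e^{-nd(f)}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/K$ every net point satisfies
$$n\,d(f)\le\tfrac12[\mathcal L(f;D_k)-\mathcal L(f^*;D_k)]+\ln(\mathcal NK/\delta).$$

Let $\tilde f$ be the minimizer and $\check f$ a net point within $1/n$ of it. Since $\ln\sigma$ is 1-Lipschitz and $\gamma\le1$, we have $\mathcal L(\check f;D_k)\le\mathcal L(f^*;D_k)+2$. Thus $d(\check f)\le\xi_n$, and
$$\mathbb E|\Delta(\tilde f-f^*)|\le R\sqrt{72\xi_n}+2/n\le10R\sqrt{\xi_n}.$$
The function in (1) is $\eta(\tilde f-f^*)$, so the claim follows.

**The update (RC).** The function $\bar f=(1-\eta)\hat f_k+\eta f^*$ lies in $\mathcal F$ and has zero loss. Hence $\Delta\hat f_{k+1}=\Delta\bar f$ on the batch. With probability at least $1-\delta/K$, every net point $\check f$ with $|\Delta(\check f-\bar f)|\le2/n$ on the whole batch satisfies
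$$\Pr\big(|\Delta(\check f-\bar f)|>2/n\big)\le\ln(\mathcal NK/\delta)/n.$$
This applies to a net point within $1/n$ of $\hat f_{k+1}$. Therefore
$$\mathbb E|\Delta(\hat f_{k+1}-\bar f)|\le4/n+R\ln(\mathcal NK/\delta)/n\le2R\xi_n.\qquad\square$$

### B.2 Proofs of Proposition 3.2 and Theorem 3.3

The inequalities below hold for each prompt. They are linear in $\mathcal G$, $W$ and $\mathrm{MAD}$, so they can be averaged over prompts.

Write $\mu=\hat\pi_k$, $\nu=\hat\pi_{k+1}$ and $h=\hat f_k-f^*$, and let $g$ be the function in (1). Lemma B.2 gives $W(\mu,\pi^*)\le e_k/(1-\alpha)$. Lemma B.1(d) gives $z:=\mathcal G_\mu(g)\le H\zeta_n/(4b)$.

Since $\hat f_{k+1}-\hat f_k=g-\eta h$ and $\mathcal G_\mu$ is a seminorm, Lemma B.2 also gives
$$W(\mu,\nu)\le\frac{\eta e_k+z}{1-\alpha}.$$
The new error is $h'=\hat f_{k+1}-f^*=(1-\eta)h+g$. Up to a constant it equals $\ln\nu-\ln\pi^*$, so $\|h'\|_{\rm int}\le2\alpha$. By Lemma B.1(c),
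$$e_{k+1}=\mathcal G_\nu(h')\le\mathcal G_\mu(h')+2\alpha W(\mu,\nu)\le(1-\eta)e_k+z+\lambda(\eta e_k+z).$$
This proves the proposition.

For the theorem, $e_0\le HL/2$ and $\frac{1+\lambda}{1-\lambda}=\frac{1+\alpha}{1-3\alpha}$. Iterating with $\eta=1$ gives
$$W(\hat\pi_K,\pi^*)\le\frac{HL\lambda^K}{2(1-\alpha)}+\frac{1+\alpha}{(1-\alpha)(1-3\alpha)}\cdot\frac{H\zeta_n}{4b}.$$
Since $\alpha<1/3$, this implies the stated bound. Finally, the sum of the two KL divergences equals $(\mathbb E_{\hat\pi_K}-\mathbb E_{\pi^*})(\hat f_K-f^*)$, and $\hat f_K-f^*$ is $2L$-Lipschitz in the Hamming metric. $\square$

### B.3 Auxiliary Results

**Lemma B.1.** *Let $\mu,\nu$ be positive distributions on $\mathcal A$ and $h:\mathcal A\to\mathbb R$.*

*(a) If $p'\propto pe^\varphi$ on a finite set, then $\mathrm{TV}(p,p')\le\frac14(\max\varphi-\min\varphi)$ and $\mathrm{TV}(p,p')\le\mathbb E_{p'}[\varphi-\min\varphi]$.*

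*(b) For all $a,a'$ and $i$,*
$$|\nabla_ih(a)-\nabla_ih(a')|\le4\sum_{j:a_j\ne a_j'}J_{ij}(h),\qquad\mathrm{TV}(\mu_i(a),\mu_i(a'))\le\sum_{j:a_j\ne a'_j}J_{ij}(\ln\mu).$$

*(c) $|\mathcal G_\nu(h)-\mathcal G_\mu(h)|\le\|h\|_{\rm int}\,W(\mu,\nu)$.*

*(d) If $\mu\in\mathcal P(\alpha,L)$, then $\mathcal G_\mu(h)\le\frac H{4b}\mathrm{MAD}_\mu(h)$.*

*Proof.* (a) Let $p_t\propto pe^{t\varphi}$. For any set $S$, Cauchy–Schwarz gives
$$\tfrac{d}{dt}p_t(S)=\mathrm{Cov}_{p_t}(1_S,\varphi)\le\tfrac12\cdot\tfrac12(\max\varphi-\min\varphi).$$
Integrating over $[0,1]$ gives the first bound. For the second, normalize so that $\min\varphi=0$. Then $p=p'e^{-\varphi}/\mathbb E_{p'}e^{-\varphi}\ge p'(1-\varphi)$, so $(p'-p)_+\le p'\varphi$.

(b) Change $a$ into $a'$ one token at a time. This shows that $u\mapsto h(a^{i\to u})-h(a'^{\,i\to u})$ has oscillation at most $4\sum_{j:a_j\ne a'_j}J_{ij}(h)$. The first bound follows because oscillation is a seminorm. The second follows from (a), taking $h=\ln\mu$.

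(c) Sum the first bound in (b) over $i$, and integrate over an optimal coupling.

(d) With $\bar h=\mathbb E_\mu h$,
$$\nabla_ih(a)\le\sum_u|h(a^{i\to u})-\bar h|\le b^{-1}\,\mathbb E_{u\sim\mu_i(a)}|h(a^{i\to u})-\bar h|.$$
Average over $a\sim\mu$ and sum over $i$. $\square$

**Lemma B.2 (Dobrushin comparison).** *Let $\mu,\rho$ be positive distributions with $\|\ln\rho\|_{\rm int}\le\beta<1$, and put $t_i=\mathbb E_\mu\mathrm{TV}(\mu_i(a),\rho_i(a))$. There is a coupling $(X,Y)$ of $\mu$ and $\rho$ for which $p_i=\Pr(X_i\ne Y_i)$ satisfies $\|p\|_r\le\|t\|_r/(1-\beta)$ for $r=1,2$. In particular,*
$$W(\mu,\rho)\le\frac{\mathcal G_\mu(\ln\mu-\ln\rho)}{1-\beta}.$$

*Proof.* Consider the Markov chain on pairs that picks $i$ uniformly and resamples $(X_i,Y_i)$ from a maximal coupling of $\mu_i(X)$ and $\rho_i(Y)$. Take any stationary law. Its marginals are stationary for the two irreducible Gibbs samplers, so they are $\mu$ and $\rho$. Stationarity and Lemma B.1(b) give
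$$p_i=\mathbb E\,\mathrm{TV}(\mu_i(X),\rho_i(Y))\le t_i+\sum_jJ_{ij}(\ln\rho)\,p_j.$$
Hence $\|p\|_r\le\|t\|_r+\beta\|p\|_r$. The last claim follows from $W\le\|p\|_1$ and Lemma B.1(a). $\square$

## Appendix C: Analysis of Reward Calibration

### C.1 Proof of Theorem 4.1

Fix a prompt. Write $\mu=\hat\pi_k$, $\nu=\hat\pi_{k+1}$ and $\rho=\pi^*$, and let $g$ be the function in (1). Set
$$\beta=\alpha\frac{1+\eta}{1-\eta},\qquad L'=L\frac{1+\eta}{1-\eta},\qquad A=\frac{2qe^{L'}}{(1-\beta)^2},\qquad M=256A.$$
The assumption on $\eta$ says that $\beta<1$.

For a function $h$, let $\Gamma(h)=\sum_i(\nabla_ih)^2$. For a positive distribution $\omega$, define
$$\mathcal I(\omega)=\mathbb E_\omega\Gamma\big(\ln(\omega/\rho)\big),\qquad\Phi(\omega)=\mathcal I(\omega)+M\,\mathrm{KL}(\omega\Vert\rho).$$
Lemmas C.1 and B.1(a) give $\mathrm{KL}(\omega\Vert\rho)\le A\,\mathcal I(\omega)/16$. Therefore
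$$\Phi(\omega)\le(1+16A^2)\,\mathcal I(\omega).\tag{2}$$

**Step 1: Undoing the update.** Define
$$\tilde\mu\propto(\nu/\rho^\eta)^{1/(1-\eta)},\qquad\tilde h=\ln(\tilde\mu/\rho),\qquad\Gamma=\Gamma(\tilde h).$$
Then $\nu\propto\tilde\mu^{1-\eta}\rho^\eta$ exactly, and $\tilde\mu\propto\mu e^{g/(1-\eta)}$. By the triangle inequality, $\tilde\mu\in\mathcal P(\beta,L')$. It follows that $\nabla_i\tilde h\le2L'$ and $\|\tilde h\|_{\rm int}\le2$. The inequality $s^2-t^2\le2s(s-t)$ and Lemma B.1(b) give
$$\Gamma(a)-\Gamma(a^{j\to u})\le8\sum_iJ_{ij}(\tilde h)\,\nabla_i\tilde h(a).\tag{3}$$

**Step 2: Comparing $\tilde\mu$ with $\mu$.** Put $z=\mathcal G_\mu(g)/(1-\eta)$. Lemma B.2 gives $W(\mu,\tilde\mu)\le z/(1-\beta)$. Since $\tilde h$ is $2L'$-Lipschitz,
$$\mathrm{KL}(\tilde\mu\Vert\rho)-\mathrm{KL}(\mu\Vert\rho)=(\mathbb E_{\tilde\mu}-\mathbb E_\mu)\tilde h-\mathrm{KL}(\mu\Vert\tilde\mu)\le2L'\,W(\mu,\tilde\mu).$$
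By (3), $\Gamma$ is $32L'$-Lipschitz. Also, with $h=\ln(\mu/\rho)$,
$$(\nabla_i\tilde h)^2-(\nabla_ih)^2\le\frac{4L'\,\nabla_ig}{1-\eta}.$$
Thus $\mathcal I(\tilde\mu)-\mathcal I(\mu)\le32L'\,W(\mu,\tilde\mu)+16L'z$. Combining these bounds with Lemma B.1(d),
$$\Phi(\tilde\mu)\le\Phi(\mu)+C_1H\,\mathrm{MAD}_\mu(g),\qquad C_1=\frac{(48+2M)L'}{4b(1-\eta)(1-\beta)}.\tag{4}$$

**Step 3: Fisher information under an exact step.** For $s>0$, let $\Lambda(s)=\ln\mathbb E_{\tilde\mu}e^{s\Gamma}$ and $\omega_s\propto\tilde\mu e^{s\Gamma}$. Since $J(\tilde h)$ has $\ell_2$ operator norm at most 2, (3) implies
$$\sum_j\big(\Gamma(a)-\min_u\Gamma(a^{j\to u})\big)^2\le256\,\Gamma(a).$$
Apply Lemma C.1 with reference measure $\tilde\mu$, followed by the second bound in Lemma B.1(a) and Jensen's inequality. This gives
$$s\Lambda'(s)-\Lambda(s)=\mathrm{KL}(\omega_s\Vert\tilde\mu)\le256As^2\,\mathbb E_{\omega_s}\Gamma=Ms^2\Lambda'(s).$$
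Equivalently, $(\Lambda/s)'\le M\Lambda'$. As $s\downarrow0$, we have $\Lambda(s)/s\to\mathcal I(\tilde\mu)$. Integrating therefore yields $\Lambda(s)\le s\,\mathcal I(\tilde\mu)/(1-Ms)$ for $s<1/M$.

Take $s=\eta/M$ in the variational inequality $s\,\mathbb E_\nu\Gamma\le\Lambda(s)+\mathrm{KL}(\nu\Vert\tilde\mu)$. Since $\ln(\nu/\rho)$ equals $(1-\eta)\tilde h$ up to a constant,
$$\mathcal I(\nu)=(1-\eta)^2\,\mathbb E_\nu\Gamma\le(1-\eta)\,\mathcal I(\tilde\mu)+M\frac{1-\eta}\eta\,\mathrm{KL}(\nu\Vert\tilde\mu).\tag{5}$$

**Step 4: The decrease in KL pays for the last term.** As a function of $\omega$, the quantity $(1-\eta)\mathrm{KL}(\omega\Vert\tilde\mu)+\eta\,\mathrm{KL}(\omega\Vert\rho)$ equals $\mathrm{KL}(\omega\Vert\nu)$ plus a constant. Comparing $\omega=\nu$ with $\omega=\tilde\mu$ gives
$$\mathrm{KL}(\nu\Vert\rho)\le\mathrm{KL}(\tilde\mu\Vert\rho)-\frac{1-\eta}\eta\,\mathrm{KL}(\nu\Vert\tilde\mu).$$
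Multiply by $M$, add (5), and use (2):
$$\Phi(\nu)\le\Phi(\tilde\mu)-\eta\,\mathcal I(\tilde\mu)\le(1-c)\,\Phi(\tilde\mu),\qquad c=\frac\eta{1+16A^2}.$$

Combine this with (4), average over prompts and apply (1). We obtain
$$\Phi(\hat\pi_{k+1})\le(1-c)\,\Phi(\hat\pi_k)+C_1H\zeta_n.$$
By (2), $\Phi(\pi_0)\le4L^2H(1+16A^2)$. Since $\mathrm{KL}(\cdot\Vert\pi^*)\le\Phi$, iterating proves the bound.

For $\eta=(1-\alpha)/4$ we have $1-\beta\ge(1-\alpha)/2$, $L'\le2L\le2\ln(1/b)$ and $qe^{L'}\le b^{-2}$. This gives the polynomial dependence. $\square$

### C.2 Auxiliary Results

**Lemma C.1 (Marton).** *Let $\rho\in\mathcal P(\beta,L')$ with $\beta<1$, and let $A=2qe^{L'}/(1-\beta)^2$. For every positive distribution $\omega$,*
$$\mathrm{KL}(\omega\Vert\rho)\le A\sum_iT_i,\qquad T_i=\mathbb E_\omega\mathrm{TV}(\omega_i(a),\rho_i(a))^2.$$

*Proof.* Let $T=\sum_iT_i$, and let $\kappa_i$ be the KL divergence between the $i$th marginals of $\omega$ and $\rho$. Each marginal probability of $\rho$ is at least $e^{-L'}/q$. Bounding KL by $\chi^2$ gives $\kappa_i\le2qe^{L'}p_i^2$, with $p$ from Lemma B.2. That lemma and Jensen's inequality then give $\sum_i\kappa_i\le AT$, which settles $H=1$.

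Now induct on $H$. Conditioning on token $i$ keeps $\rho$ in $\mathcal P(\beta,L')$ and does not change the other one-token conditionals. The chain rule and the induction hypothesis give
$$\mathrm{KL}(\omega\Vert\rho)\le\kappa_i+A(T-T_i).$$
Averaging over $i$ finishes the proof. $\square$

## Appendix D: Proofs of Lower Bounds

Throughout, $\mathcal V=\{\pm1\}$. Define
$$\Psi(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m).$$
Then $\Psi'=\operatorname{atanh}$, $\Psi(m)\le m^2$, and $\Psi(m)\sim m^2/2$ at zero. Let $\bar a$ be the average of $B$ uniform signs. For attainable $m$ and $\tau>0$, we use the standard bounds
$$\frac{e^{-B\Psi(m)}}{B+1}\le\Pr(\bar a=m)\le e^{-B\Psi(m)},\qquad\Pr(\bar a>\tau)\le e^{-B\tau^2/2}.\tag{6}$$
If $G'$ is $\kappa$-Lipschitz, then
$$|G(m)-G(m+s)-G(m+t)+G(m+s+t)|\le\kappa|st|.\tag{7}$$

### D.1 Proof of Theorem 2.1

The claim is trivial if $H(\alpha/160)^{2K+2}\le1$, so assume otherwise. In particular $K+1\le H$. Choose $K+1$ disjoint blocks of $B=\lfloor H/(K+1)\rfloor$ tokens. Put $s_j=(\alpha/80)^j$ and $\tau=s_{K+1}$. Since $B\ge H/(2K+2)$ and $4(K+1)\le4^{K+1}$,
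$$B\tau^2/2\ge H(\alpha/160)^{2K+2}>1.\tag{8}$$

Let $\pi_0$ be uniform. For $w\in\{\pm1\}^H$, let $m_j$ be the average of $w_ia_i$ over block $j$ for $1\le j\le K+1$, and set $m_0=1$. The class consists of $0$ and the functions
$$f_w(a)=\frac{\alpha B}8\sum_{j=0}^K(m_j+m_{j+1}-2\tau)_+^2.$$
By (7), each summand contributes at most $\alpha/(4B)$ to $J_{ii'}$ for each pair of its tokens. A token occurs in at most two summands, each involving at most $2B$ tokens. Hence $\|f_w\|_{\rm int}\le\alpha$. Also $\nabla_if_w\le2\alpha$, so Assumption 2 holds.

**Step 1: The target depends on the last block.** Fix $j\le K$ and condition on all tokens outside block $j+1$. Suppose that $m_j\ge s_j$, and put $t=s_{j+1}$. As a function of $m_{j+1}$, $f_w$ is nondecreasing. On $[0,1]$ its slope is at least
$$\tfrac{\alpha B}4(s_j-2\tau)\ge\tfrac{\alpha B}8s_j=10Bt.$$
By (8), $2/B\le t$, so $[2t,3t]$ contains an attainable value. By (6), that value has uniform probability at least $e^{-9Bt^2}/(B+1)$. Comparing with it, the conditional probability of $m_{j+1}\le t$ under $\pi_{f_w}$ is at most
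$$(B+1)\,e^{9Bt^2-10Bt^2}\le(B+1)e^{-B\tau^2}.$$
Summing over the first index at which $m_{j+1}\le s_{j+1}$ gives
$$\pi_{f_w}(m_{K+1}\le\tau)\le(K+1)(B+1)e^{-B\tau^2}.\tag{9}$$

**Step 2: Each round reveals one block.** Draw $w$ uniformly. Simulate the learner, answering the queries of round $k=1,\dots,K$ with only the summands $j<k$. By induction, the simulated queries of round $k$ are independent of blocks $k,\dots,K+1$ of $w$. The simulated output is independent of block $K+1$.

An answer in round $k$ is correct if the query has $m_j\le\tau$ for all $j\ge k$. By (6), the simulated and real runs therefore coincide except with probability $n(K+1)e^{-B\tau^2/2}$. Applying (6) also to a draw from the simulated output,
$$\mathbb E\,\hat\pi(m_{K+1}>\tau)\le\big(n(K+1)+1\big)e^{-B\tau^2/2}.$$
Together with (9), this gives
$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_{f_w})\ge1-(K+1)(n+B+2)e^{-B\tau^2/2}.$$
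The prefactor is at most $4nH$, and (8) completes the proof. $\square$

**Coverage in this class.** Take $K=1$ and fix $\alpha<1$. Any fixed distribution gives $\{m_2>\tau\}$ mass $e^{-\Omega(H)}$ on average over $w$. By (9), the coverability $\inf_\mu\max_w\|\pi_{f_w}/\mu\|_\infty$ is therefore $e^{\Omega(H)}$.

Next, suppose that $\mathrm{MAD}_{\pi^*}\le C\cdot\mathrm{MAD}_{\pi_0}$ on $\mathcal F-\mathcal F$ for every target. By Lemmas 3.1, B.1(d) and B.2, one round of distillation then achieves $\mathrm{TV}=O(CH^2\xi_n)$ with probability $1-\delta$. Theorem 2.1 forces $C=e^{\Omega(H)}$.

### D.2 Proofs of Theorem 3.5 and Proposition 4.2

**Step 1: Policies from profiles.** Let $m(a)=\frac1H\sum_ia_i$. For an $\alpha$-Lipschitz function $P:[-1,1]\to[-1,1]$ with antiderivative $G$, define $\pi[P]\propto e^{HG(m(a))}$. By (7), $\pi[P]\in\mathcal P(\alpha,2)$.

Suppose $\alpha<1$ and $P(\bar m)=\operatorname{atanh}\bar m$. Then $\Psi-G$ is continuous and strictly convex, with minimum at $\bar m$. By (6), for each fixed $\tau>0$,
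$$\pi[P]\big(|m-\bar m|>\tau\big)=e^{-\Omega(H)}.\tag{10}$$

**Step 2: A cycle of length two.** Let $\alpha<1$, $\eta\le1$ and $\eta(1+\alpha)>2(1-\alpha)$. For small $u>0$ and $0<\tau<u/2$, put $t=\operatorname{atanh}u$. Define $P^*(m)=-\alpha m$, $P_0(m)=t$, and
$$P_-(m)=\begin{cases}-t,&m\le-u+\tau,\\(1-\eta)t-\eta\alpha m,&m\ge u-\tau,\end{cases}$$
with linear interpolation in between. Let $P_+(m)=-P_-(-m)$.

As $u\to0$ and $\tau/u\to0$, the slope of the middle piece satisfies
$$\frac{(2-\eta)t}{2(u-\tau)}-\frac{\eta\alpha}2\ \longrightarrow\ 1-\frac{\eta(1+\alpha)}2\in(0,\alpha).$$
We may therefore fix $u$ and $\tau$ so that all four profiles are $\alpha$-Lipschitz and bounded by 1. Call the corresponding policies $\pi^*,\pi_0,\pi_\pm$. Put $f^*=\ln(\pi^*/\pi_0)$ and $f_\pm=\ln(\pi_\pm/\pi_0)$.

Define the windows $S_\pm=\{a:|m(a)\mp u|\le\tau\}$. By (10), up to mass $e^{-\Omega(H)}$, the policies $\pi_0$ and $\pi_+$ are supported on $S_+$, and $\pi_-$ is supported on $S_-$. In the same sense, $\pi^*$ is supported on $\{|m|\le\tau\}$, which meets neither window.

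On $[u-\tau,u+\tau]$ we have $P_+=P_0$ and $P_-=(1-\eta)P_0+\eta P^*$. Integrating, and using symmetry for the other window, gives
$$\begin{aligned}\Delta f_+=0,\quad\Delta f_-&=(1-\eta)\Delta f_++\eta\Delta f^*&&\text{on }S_+\times S_+,\\\Delta f_+&=(1-\eta)\Delta f_-+\eta\Delta f^*&&\text{on }S_-\times S_-.\end{aligned}\tag{11}$$

**Step 3: Proof of Proposition 4.2.** Take $\mathcal F=\operatorname{conv}\{0,f^*,f_+,f_-\}$. If $\hat f_k\in\{0,f_+\}$ and the batch lies in $S_+$, then $f_-$ has zero loss by (11). If $\hat f_k=f_-$ and the batch lies in $S_-$, then $f_+$ has zero loss. Break ties in favor of these choices. A union bound over the $2nK$ sampled responses proves the claim.

**Step 4: Proof of Theorem 3.5.** Apply Step 2 with $\eta=1$ and with $\alpha$ replaced by some $\alpha'\in(1/3,\min\{\alpha,1\})$. By (11), $f_-$ ties with $f^*$ on batches in $S_+$, and $f_+$ ties with $f^*$ on batches in $S_-$. We perturb the class so that $f^*$ strictly loses.

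Call a nonempty labeled batch *good* if its responses are distinct and all lie in one window. There are finitely many good batches, of all sizes together. For a good batch $D$ in $S_+$ and any $\varphi:\mathcal A\to\mathbb R$,
$$\frac d{ds}\Big|_{s=0}\mathcal L(f_-+s\varphi;D)=-\gamma\sum_D\sigma\big(-\gamma\Delta f^*(a^+,a^-)\big)\big(\varphi(a^+)-\varphi(a^-)\big).$$
This is a nonzero linear functional of $\varphi$, because the responses are distinct. The same holds for $f_+$ on good batches in $S_-$.

Choose $\varphi$ outside the finitely many kernels of these functionals. For small enough $\epsilon>0$, the class
$$\mathcal F=\{0,\ f^*,\ f_++\epsilon\varphi,\ f_+-\epsilon\varphi,\ f_-+\epsilon\varphi,\ f_--\epsilon\varphi\}$$
then contains, for every good batch, a function with strictly smaller loss than $f^*$. Decrease $\epsilon$ so that $\|\epsilon\varphi\|_\infty\le1$ and all six policies lie in $\mathcal P(\alpha,4)$.

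The perturbation changes probabilities by a factor of at most $e^2$. So each of the five non-target policies puts mass $1-e^{-\Omega(H)}$ on one window, and is at distance $1-e^{-\Omega(H)}$ from $\pi^*$. By the chain rule, each gives any single response probability at most $(1-b)^H$.

A batch from any of these five policies is therefore good except with probability $n^2e^{-\Omega(H)}$. When it is good, the next iterate is again one of the five. A union bound over the $K$ rounds proves the theorem. $\square$

**Proof of Remark 3.6.** Let $\eta=1$ and $0<\lambda'<\lambda$. In Step 2, replace the left piece of $P_-$ by the constant $-\operatorname{atanh}(\lambda'u)$ on $m\le-\lambda'u+\tau$. The middle slope now tends to $(\lambda'-\alpha)/(1+\lambda')$, which lies in $(-\alpha,\alpha)$. The step from $\pi_0$ to $\pi_-$ satisfies (1) with error $e^{-\Omega(H)}$.

A profile policy concentrated at $\bar m$ has residual $(\frac12+o(1))H\,|\operatorname{atanh}\bar m+\alpha\bar m|$. Hence $e_1/e_0\to\lambda'$ when first $H\to\infty$ and then $u\to0$. $\square$

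### D.3 Proof of Theorem 4.3

We may assume $\alpha\le2$. Since $\Psi(m)\sim m^2/2$ and $\alpha>1$, there are $0<\tau<u<1$ with $\Psi(u)<\frac\alpha2(u-\tau)^2$. Let $\pi_0$ be uniform and $m_w(a)=\langle w,a\rangle/H$. The class consists of $0$ and the functions
$$f_w(a)=\frac{\alpha H}2\big(m_w(a)-\tau\big)_+^2,\qquad w\in\{\pm1\}^H.$$
By (7), its policies lie in $\mathcal P(\alpha,4)$. Applying (6) at an attainable value nearest to $u$ gives $\mathbb E_{\pi_0}e^{f_w}=e^{\Omega(H)}$. Since $f_w=0$ on $\{m_w\le\tau\}$, it follows that $\pi_{f_w}(m_w\le\tau)=e^{-\Omega(H)}$.

Draw $w$ uniformly, and simulate the learner with all answers equal to zero. The simulated queries and output are independent of $w$. By (6), the real run differs from the simulation with probability at most $ne^{-H\tau^2/2}$. Hence
$$\mathbb E\,\hat\pi(m_w>\tau)\le(n+1)e^{-H\tau^2/2}.$$
Comparing the masses that $\hat\pi$ and $\pi_{f_w}$ assign to $\{m_w>\tau\}$ proves the theorem. $\square$
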